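\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\AAA}{\mathcal A}
\newcommand{\DD}{\mathcal D}
\newcommand{\MM}{\mathcal M}
\newcommand{\RR}{\mathbb R}
\newcommand{\ee}{\varepsilon}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\co}{\operatorname{co}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Barriers under Mixed Constraints: End Point Conditions,\\ a Local Converse, and the Pendulum with Non-Rigid Cable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens and corrects the barrier theorem of Esterhuizen and L\'evine. For $C^1$ systems with a compact convex control set and mixed constraints that are convex in the control, every barrier trajectory with measurable control satisfies a minimum principle with zero Hamiltonian. Suppose that it ends at a point where a constraint qualification holds and from which the interior of the admissible set can be entered at once. The adjoint may vanish there, but it can be chosen so that its direction approaches an explicit cone. For smooth control-affine polyhedral data, at nondegenerate points where the feasible controls form a vertex or an edge, we identify the incoming barrier trajectories and prove a local converse. For the pendulum with non-rigid cable, the adjoint vanishes quadratically at the singular end point, and the published terminal condition cannot hold.
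\end{abstract}

\section{Introduction}

This paper is about the way a barrier ends. The \emph{admissible set} of a constrained control system consists of the states from which the constraints can be respected forever. The part of its boundary where some control satisfies the constraints strictly is the \emph{barrier}. De Don\'a and L\'evine \cite{DL} construct it by integrating a minimum principle backwards from its end points, so the construction depends on correct terminal data.

Esterhuizen and L\'evine \cite{EL15,EL16} extended the method to \emph{mixed} constraints $g_i(x,u)\le 0$. End points then lie on the zero set of $\tilde g(x)=\min_u\max_i g_i(x,u)$. Theorem 1 of \cite{EL16} gives necessary conditions for piecewise continuous controls under a linear independence assumption, and takes the left limit of $D\tilde g$ along the trajectory as the final adjoint. The case of measurable controls is posed as an open question in \cite[Section 7]{EL15}. Since conditions of this kind are only necessary, the curves they produce are treated as candidates in applications \cite{AEPS}.

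Barriers go back to Isaacs \cite{Is}. They have been studied as boundaries of viability kernels for Lipschitz dynamics \cite{Qu,Ca}, whereas here the feasible control set can be discontinuous at the end point. In optimal control, regular mixed constraints are covered by \cite{CdP}. Nonregular ones are covered by the theory of Dubovitskii and Milyutin, presented in \cite{DO}; our terminal cone is the counterpart of their set of jump directions. Their conditions allow a zero adjoint, and Becerril and Cortez \cite{BC} relate degeneracy to the non-integrability of $|g_u|^{-1}$, which also appears in our pendulum calculation. The closest predecessor of our analysis at corners is due to Pham \cite{Ph}. He computed the correct acceleration at a corner of the maximum velocity curve in path parameterisation, and his formula is the equation $q(w)=0$ of Section~\ref{sec:conv} for a double integrator. Third-order analogues are studied in \cite{PP}.

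We make three contributions.
\begin{itemize}
\item Theorem~\ref{th:main} gives the minimum principle for measurable controls and $C^1$ data, assuming convexity only of the control set and of the constraints in $u$. This part uses standard tools. Under a constraint qualification, the theorem then describes the adjoint at the first contact with $\{\tilde g=0\}$. At an end point it gives a terminal condition that remains informative when the adjoint tends to zero.
\item Proposition~\ref{pr:vertex} and Theorem~\ref{th:edge} give a local converse for smooth control-affine polyhedral data, with any number of states, inputs and constraints, at nondegenerate vertex and edge points. At an edge point, one bi-affine function determines the terminal control, the terminal normal and the order of vanishing of the adjoint. Under either of two further conditions, the resulting test is necessary and sufficient (Corollary~\ref{co:iff}).
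\item Both boundary conditions of \cite[Theorem 1]{EL16} are false as stated. The nonsmooth one fails for the pendulum for which it was introduced.
\end{itemize}

Section~\ref{sec:gen} contains the general theorem and Section~\ref{sec:conv} the converse. Section~\ref{sec:pend} treats the pendulum, Section~\ref{sec:disc} discusses the hypotheses through examples, and Section~\ref{sec:concl} concludes. An auxiliary minimum principle is proved in the Appendix.

\section{Barriers of Systems with Mixed Constraints}\label{sec:gen}

\subsection{The Constrained System}

We consider
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad u\in U,\qquad g(x,u)\preceq 0,
\end{equation}
with $x\in\RR^n$ and $g=(g_1,\dots,g_p)$. The symbols $\preceq$ and $\prec$ are componentwise. We assume throughout:
\begin{description}
\item[(A1)] $U\subset\RR^m$ is nonempty, compact and convex, and $f,g$ are $C^1$ on an open set containing $\RR^n\times U$.
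\item[(A2)] Each $g_i(x,\cdot)$ is convex on $U$.
\end{description}
We write $d_U$ for the diameter of $U$, $\mathbf 1=(1,\dots,1)$, $|\mu|_1=\sum|\mu_i|$, and
\[
U(x)=\{u\in U:g(x,u)\preceq0\},\quad \tilde g(x)=\min_{u\in U}\max_i g_i(x,u),\quad G_-=\{\tilde g<0\},\quad G_0=\{\tilde g=0\}.
\]
The map $U(\cdot)$ is upper semicontinuous. For $x\in G_-$, the controls with $g(x,u)\prec0$ are dense in $U(x)$ by convexity. Hence $U(\cdot)$ is continuous on $G_-$.

\subsection{The Admissible Set and its Barrier Arcs}

A \emph{feasible arc} is a pair $(x,u)$, with $x$ locally absolutely continuous and $u$ measurable, that satisfies \eqref{sys} almost everywhere. The admissible set $\AAA$ consists of the initial points of feasible arcs on $[0,\infty)$. The set $\AAA_\delta$ is defined in the same way with $[0,\delta]$. We do not need $\AAA$ to be closed.

\begin{definition}
A \emph{barrier arc} is a feasible arc on $[0,\bar t)$, $0<\bar t\le\infty$, that stays in $(\AAA\setminus\Int\AAA)\cap G_-$. It \emph{reaches} $z\in G_0$ if $\bar t<\infty$ and $x(t)\to z$ as $t\nearrow\bar t$. A point $z\in G_0$ is a \emph{release point} if feasible arcs of arbitrarily short duration lead from $z$ to $\Int\AAA$. A barrier arc that reaches a release point \emph{ends} there.
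\end{definition}

Section~\ref{sec:disc} shows why reaching $G_0$ and ending on it have to be distinguished.

\subsection{Inward Directions at an End Point}

For $z\in G_0$, let
\begin{align*}
\MM(z)&=\{\nu\succeq0:\ |\nu|_1=1,\ \nu^Tg(z,v)\ge0\ \text{for all } v\in U\},\\
\Xi(z)&=\co\{g_x(z,v)^T\nu:\ \nu\in\MM(z),\ v\in U(z)\},\\
K(z)&=\RR_+\Xi(z),\qquad \DD(z)=\{d:\ \xi^Td<0\ \text{for all }\xi\in\Xi(z)\}.
\end{align*}
The minimax theorem shows that $\MM(z)\ne\emptyset$, so $\Xi(z)$ is nonempty, compact and convex. Our constraint qualification is $0\notin\Xi(z)$. When it holds, $\DD(z)$ is a nonempty open convex cone, and the bipolar theorem gives
\begin{equation}\label{polar}
K(z)=\{\xi:\ \xi^Td\le0\ \text{for all }d\in\DD(z)\}.
\end{equation}
In this section $L>0$ bounds $f_x$, $f_u$ and the rows of $g_x$ on $\{|x-z|\le1\}\times U$.

\begin{proposition}\label{pr:corr}
For each $d\in\DD(z)$ there are $R>0$, $\eta\in(0,\frac12)$ and a finite set $V\subset U$ with the following property. If $|x-z|\le\eta$ and $u\in U(x)$, then some $v\in V$ satisfies
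\begin{equation}\label{corr}
g_x(x,u)d+R\,g(x,v)\preceq-\eta\mathbf 1 .
\end{equation}
\end{proposition}

\begin{proof}
On the unit simplex, $\varphi(\nu)=\min_{v\in U}\nu^Tg(z,v)$ is continuous and nonpositive, with zero set $\MM(z)$. Consider the pairs $(\nu,u)$, with $\nu$ in the simplex and $u\in U(z)$, such that $\nu^Tg_x(z,u)d+R\varphi(\nu)\ge0$. They form compact sets that decrease with $R$ and have empty intersection. One of these sets is therefore empty; fix that $R$.

By (A2) and the minimax theorem, each $u\in U(z)$ admits $v\in U$ with $g_x(z,u)d+Rg(z,v)\prec0$. With the same $v$, the inequality holds with a uniform margin on a neighbourhood of $(z,u)$. Finitely many such neighbourhoods cover $\{z\}\times U(z)$, and hence the graph of $U(\cdot)$ near $z$.
\end{proof}

\begin{proposition}\label{pr:in}
Let a barrier arc end at $z$, and let $B\subset\DD(z)$ be compact. For every $T<\bar t$ close enough to $\bar t$, there is $\ee_0>0$ such that $x(T)+[0,\ee_0]B\subset\AAA$.
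\end{proposition}

\begin{proof}
By a finite covering, it suffices to treat the ball $B$ with centre $d\in\DD(z)$ and radius $r=\eta/(4L)$, where $R,\eta,V$ come from Proposition~\ref{pr:corr}. Prolong the arc beyond $z$ to a time $T'$ with $x(T')\in\Int\AAA$. We may take $T'-T$ as small as we wish. Choose a measurable $v(t)\in V$ satisfying \eqref{corr} along the arc on $[T,T']$.

For $0<\ee\le1/R$, put $u_\ee=u+\ee R(v-u)\in U$, and let $x_\ee$ be its trajectory from a point of $x(T)+\ee B$. For small $\ee$, the function $y=(x_\ee-x)/\ee$ satisfies $|\dot y|\le L(|y|+Rd_U)$. Thus $|y-d|\le2r$ on $[T,T']$ once $T'-T$ is below a bound independent of $\ee$. By (A2) and \eqref{corr}, uniformly in time and in the initial point,
\begin{align*}
g(x_\ee,u_\ee)&=g(x,u_\ee)+\ee g_x(x,u)y+o(\ee)\\
&\preceq(1-\ee R)g(x,u)+\ee\big(Rg(x,v)+g_x(x,u)d+2Lr\mathbf 1\big)+o(\ee)
\preceq\big(-\tfrac12\ee\eta+o(\ee)\big)\mathbf 1 .
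\end{align*}
For small $\ee$, the perturbed arc is therefore feasible and $x_\ee(T')\in\AAA$.
\end{proof}

\subsection{The Barrier Theorem}

An \emph{adjoint pair} of a feasible arc consists of a locally Lipschitz function $\lambda$ and a locally bounded measurable function $\mu\succeq0$ such that, almost everywhere,
\begin{gather}
\dot\lambda=-f_x^T\lambda-g_x^T\mu,\qquad \mu^Tg(x,u)=0,\label{adj}\\
(\lambda^Tf_u+\mu^Tg_u)(v-u)\ge0\quad\text{for all }v\in U,\label{kkt}\\
\min_{v\in U(x)}\lambda^Tf(x,v)=\lambda^Tf(x,u)=0.\label{ham}
\end{gather}
Derivatives are evaluated at $(x(t),u(t))$. A \emph{limit direction} is a cluster point of $\lambda(t)/|\lambda(t)|$ as $t\nearrow\bar t$.

\begin{theorem}\label{th:main}
Assume (A1) and (A2), and let $(x,u)$ be a barrier arc.
\begin{enumerate}
\item[(i)] The arc has an adjoint pair with $\lambda(t)\ne0$ for all $t\in[0,\bar t)$.
\item[(ii)] Suppose that the arc reaches $z$ and $0\notin\Xi(z)$. Every pair as in (i) satisfies exactly one of the following as $t\nearrow\bar t$:
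\begin{enumerate}
\item[(a)] $\mu$ is integrable and $\lambda$ has a nonzero limit;
\item[(b)] $\mu$ is integrable, $\lambda\to0$, and all limit directions lie in $K(z)$;
\item[(c)] $\mu$ is not integrable, $|\lambda|\to\infty$, and all limit directions lie in $-K(z)$.
\end{enumerate}
For each limit direction $\xi$ there are times $t_k\nearrow\bar t$ such that $U(x(t_k))$ has a Hausdorff limit $U_*\subset U(z)$ and
\begin{equation}\label{tang}
\min_{v\in U_*}\xi^Tf(z,v)=0 .
\end{equation}
\item[(iii)] If the arc ends at $z$ and $0\notin\Xi(z)$, the pair in (i) can be chosen so that $\mu$ is integrable, $\lambda$ is absolutely continuous on $[0,\bar t]$, and
\begin{equation}\label{term}
\lim_{t\nearrow\bar t}\operatorname{dist}\Big(\frac{\lambda(t)}{|\lambda(t)|},K(z)\Big)=0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For any adjoint pair, (A2), \eqref{adj} and \eqref{kkt} give
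\begin{equation}\label{key}
\mu^Tg(x,v)\ge\mu^Tg_u(v-u)\ge-\lambda^Tf_u(v-u),\qquad v\in U .
\end{equation}
Taking $v$ to minimise $\max_ig_i(x,\cdot)$ yields $|\mu|_1\le d_U|f_u^T\lambda|/|\tilde g(x)|$. Hence, on $[0,T]$ with $T<\bar t$,
\begin{equation}\label{gron}
|\mu|_1+|\dot\lambda|\le C_T|\lambda|,
\end{equation}
where $C_T$ does not depend on the pair.

(i) Take $T_k\nearrow\bar t$ and compact convex sets $C_k\subset\AAA$ containing $x(T_k)$, for instance $C_k=\{x(T_k)\}$. Lemma~\ref{le:fin} in the Appendix gives adjoint pairs $(\lambda_k,\mu_k)$ on $[0,T_k]$ with
\begin{equation}\label{fink}
|\lambda_k(0)|=1,\qquad \lambda_k(T_k)^T(c-x(T_k))\le0\quad\text{for all }c\in C_k .
\end{equation}
By \eqref{gron} and a diagonal argument, a subsequence converges on each $[0,T]$, uniformly for $\lambda_k$ and weakly$^*$ in $L^\infty$ for $\mu_k$. Conditions \eqref{adj}--\eqref{ham} pass to the limit; in \eqref{kkt} it suffices to use a countable dense set of $v$. The limit has $|\lambda(0)|=1$, so it never vanishes, by \eqref{gron}.

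(ii) Fix $d\in\DD(z)$, take $R,\eta$ from Proposition~\ref{pr:corr}, and put $C=L(|d|+Rd_U)$. While $|x-z|\le\eta$, inequalities \eqref{corr} and \eqref{key} imply
\[
\frac{d}{dt}\lambda^Td=-\lambda^Tf_xd-\mu^Tg_xd\ge\eta|\mu|_1-C|\lambda| .
\]
For $0<r\le\min\{1,\eta/(2L)\}$, define
\[
W(t)=\lambda(t)^Td+\big(r-(C+L)(\bar t-t)\big)|\lambda(t)| .
\]
Choose $t_0<\bar t$ so that on $[t_0,\bar t)$ the coefficient of $|\lambda|$ is nonnegative and $|x-z|\le\eta$. This choice does not depend on the pair. Since $|\dot\lambda|\le L(|\lambda|+|\mu|_1)$,
\begin{equation}\label{mono}
\dot W\ge\tfrac12\eta|\mu|_1\qquad\text{for almost every }t\ge t_0 .
\end{equation}

If $\mu$ is integrable, Gronwall's inequality bounds $\lambda$. Then $\dot\lambda$ is integrable and $\lambda$ converges. If the limit is zero, $W$ is nondecreasing with limit zero, so $\lambda^Td\le W\le0$ near $\bar t$. As $d$ is arbitrary, \eqref{polar} gives (b).

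If $\mu$ is not integrable, then $W\to+\infty$. So $|\lambda|\to\infty$, and every limit direction satisfies $\xi^Td\ge-r$. Letting $r\to0$ gives (c).

The minimum in \eqref{ham} is continuous in $t$, so it vanishes for every $t<\bar t$. Take times along which $\lambda/|\lambda|\to\xi$, and extract a subsequence along which the compact sets $U(x(t))$ converge. This gives \eqref{tang}.

(iii) For large $k$, the set
\[
B_k=\{d:\ |d|\le k,\ \xi^Td\le-1/k\ \text{for all }\xi\in\Xi(z)\}
\]
is a nonempty compact convex subset of $\DD(z)$. By Proposition~\ref{pr:in}, we can carry out the construction in (i) with $C_k=x(T_k)+[0,\ee_k]B_k$, where $\ee_k>0$.

Fix $d\in\DD(z)$, and take $r$ as above and so small that the closed ball of centre $d$ and radius $r$ lies in $\DD(z)$. This ball lies in $B_k$ for large $k$. Then \eqref{fink} gives $\lambda_k(T_k)^Td+r|\lambda_k(T_k)|\le0$. By \eqref{mono}, the function $W$ formed with $\lambda_k$ is nonpositive on $[t_0,T_k]$. In the limit, $W\le0$ on $[t_0,\bar t)$. Hence $\mu$ is integrable by \eqref{mono}, $\dot\lambda$ is integrable as in (ii), and $\lambda^Td\le0$ near $\bar t$. The limit pair does not depend on $d$, so \eqref{polar} gives \eqref{term}.
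\end{proof}

\begin{remark}\label{re:class}
The classical conditions are recovered at a sharp minimum of the constraint. Let an arc end at $z$, with $p=1$, $U(z)=\{u_0\}$, $g_x(z,u_0)\ne0$ and $g_u(z,u_0)(v-u_0)\ge c|v-u_0|$ on $U$ for some $c>0$. Then $\tilde g=g(\cdot,u_0)$ near $z$, so $\mu>0$ implies $u\ne u_0$. Taking $v=u_0$ in \eqref{kkt} gives $\mu\le2L|\lambda|/c$ near $\bar t$, whence $\lambda(\bar t)\ne0$. After scaling, \eqref{term} and \eqref{tang} become $\lambda(\bar t)=\nabla\tilde g(z)$ and $\nabla\tilde g(z)^Tf(z,u_0)=0$.
\end{remark}

\section{Constructing the Barrier near an End Point}\label{sec:conv}

\subsection{Control-Affine Systems}

Fix $z\in G_0$, and let $P(x)=\{u\in U:g_i(x,u)\le0\text{ for }i<p\}$. In this section we assume:
\begin{description}
\item[(A3)] $U$ is a polytope, and $f,g$ are $C^\infty$ and affine in $u$. Some $u\in U$ satisfies $g_i(z,u)<0$ for all $i<p$. Near $z$, the polytope $P(x)$ has a fixed number of vertices. Each vertex is smooth in $x$ and has a fixed set of active constraints, those defining $U$ included.
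\end{description}
For $p=1$, only the first sentence is a restriction.

By convexity, a point $x$ near $z$ lies in $G_-$ exactly when $g_p(x,\cdot)$ takes a negative value on $P(x)$. Thus $U(z)$ is the face of $P(z)$ on which $g_p(z,\cdot)$ attains its minimum, which is $0$. We call $z$ a \emph{vertex point} or an \emph{edge point} if this face is a vertex or an edge. We need three preliminary facts.

First, let $\pi(x)$ be a fixed convex combination of the vertices of $P(x)$ with $\pi(z)\in U(z)$, and let $\nu\in\MM(z)$. Then $\nu_p>0$ by (A3). If $\nu_i>0$ and $i<p$, then $g_i(z,\pi(z))=0$, and so $g_i(x,\pi(x))\equiv0$. Moreover $x\mapsto\nu^Tg(z,\pi(x))$ is minimal at $z$. Differentiating $\nu^Tg(x,\pi(x))$ at $z$ therefore gives
\begin{equation}\label{gen}
g_x(z,\pi(z))^T\nu=\nu_p\nabla\big[g_p(\cdot,\pi(\cdot))\big](z).
\end{equation}

Second, suppose that $u(t)=\pi(x(t))$ for a $C^1$ feedback with $\pi(x')\in U(x')$ for all $x'$ near $x(t)$. Then \eqref{kkt} gives $(\lambda^Tf_u+\mu^Tg_u)\pi_x=0$. Also $x'\mapsto\mu^Tg(x',\pi(x'))$ is maximal at $x(t)$, so $\mu^T(g_x+g_u\pi_x)=0$. Hence
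\begin{equation}\label{cl}
\dot\lambda=-(f_x+f_u\pi_x)^T\lambda .
\end{equation}

Third, let $u^+(x)$ be a vertex with $u^+(z)\in U(z)$, and let $u_1(x),\dots,u_J(x)$ be the adjacent vertices with $u_j(z)\notin U(z)$. Put
\[
h(x)=g_p(x,u^+(x)),\qquad \pi_0=u^+,\qquad \pi_j=u^+-\frac{h}{g_p(x,u_j)-h}\,(u_j-u^+).
\]
These functions are smooth near $z$. When $h\le0$ and $j\ge1$, $\pi_j$ is the zero of $g_p$ on $[u^+,u_j]$. Set $k_0(\xi)=0$ and $k_j(\xi)=\xi^T\big(f(z,u_j)-f(z,u^+)\big)/g_p(z,u_j)$, with the vertices evaluated at $z$. As $x\to z$ and $\ell\to\xi$,
\begin{equation}\label{tie}
\ell^T\big(f(x,\pi_j)-f(x,\pi_i)\big)=-h(x)\big(k_j(\xi)-k_i(\xi)+o(1)\big).
\end{equation}
We say that $\xi$ has \emph{no tie} if $\min_{0\le j\le J}k_j(\xi)$ is attained at a single index, denoted $j^*$.

\subsection{Vertex Points}

Here the classical construction is valid. We write $L_F$ for the Lie derivative along $F$.

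\begin{proposition}\label{pr:vertex}
Assume (A3). Let $z$ be a vertex point at which $\nabla h(z)$ is nonzero and has no tie, and put $F=f(\cdot,\pi_{j^*})$. If a barrier arc ends at $z$, then $L_Fh(z)=0$ and the arc is an integral curve of $F$ near $z$. Conversely, if $z\in\AAA$ and $L_Fh(z)=0>L_F^2h(z)$, then the integral curve of $F$ arriving at $z$ is a barrier arc near $z$.
\end{proposition}

\begin{proof}
Near $z$, the set $U(x)$ equals $\co\{\pi_0,\dots,\pi_J\}$ if $h\le0$ and is empty otherwise. By \eqref{gen}, $0\notin\Xi(z)$ and $K(z)=\RR_+\nabla h(z)$. The first assertion follows from \eqref{term}, \eqref{ham} and \eqref{tie}.

For the converse, the hypersurface $\{L_Fh=0\}$ is transversal to $F$ at $z$. Let $\Phi$ be the local first integral of $F$ that equals $h$ on it. Then $\nabla\Phi(z)=\nabla h(z)$, and \eqref{tie} shows that $\Phi$ is nondecreasing along feasible arcs near $z$. Along these arcs $L_Fh$ decreases at a rate bounded away from zero, because their velocities are close to $F(z)$. An arc starting near $z$ with $L_Fh>0$ and $\Phi>0$ would thus meet the hypersurface with $h=\Phi>0$, so its initial point is not admissible. On the incoming integral curve, $h<0$, $L_Fh>0$ and $\Phi=0$. Its points are admissible, lie in $G_-$, and are limits of inadmissible points.
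\end{proof}

\subsection{Edge Points}

Let $U(z)$ be the edge joining the vertices $u^-(z)$ and $u^+(z)$. Put $u^a=\frac{1+a}2u^++\frac{1-a}2u^-$, and define $\alpha,\beta$ by
\[
g_p(x,u^a(x))=\alpha(x)+a\beta(x).
\]
Then $\alpha(z)=\beta(z)=0$ and $h=\alpha+\beta$. For $p=1$, we have $\tilde g=\alpha-|\beta|$ near $z$. Set
\[
\xi(\sigma)=\nabla\alpha(z)+\sigma\nabla\beta(z),\qquad Q(\sigma,a)=\xi(\sigma)^Tf(z,u^a(z)),\qquad q(a)=Q(a,a).
\]
The function $Q$ is affine in each variable. So $Q_\sigma$ depends only on $a$, $Q_a$ depends only on $\sigma$, and $\Delta=Q_\sigma Q_a-QQ_{\sigma a}$ is a constant. Exchanging the labels $u^\pm$ replaces $\beta$ by $-\beta$ and $Q(\sigma,a)$ by $Q(-\sigma,-a)$, and leaves $\Delta$ unchanged.

\begin{definition}
A \emph{terminal pair}, for either labelling, is a pair $(w,a^*)$ with $|w|<1$ and $a^*\in\{w,1\}$ such that
\[
Q(w,a^*)=0,\qquad Q_\sigma(a^*)>0,\qquad Q(w,a)>0\quad\text{for }a\in[w,1]\setminus\{a^*\}.
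\]
It is \emph{singular} if $a^*=w$, \emph{regular} if $a^*=1$, and \emph{blocking} if $q>0$ on $(w,1]$.

The edge point is \emph{nondegenerate} if $\nabla\alpha(z)$ and $\nabla\beta(z)$ are independent, $\Delta\ne0$, $Q$ is nonzero at the four corners of $[-1,1]^2$, $q$ has no double root, and $\xi(w)$ has no tie for each regular terminal pair.
\end{definition}

Terminal pairs are singular when $\Delta>0$ and regular when $\Delta<0$. Each labelling has at most one, since $w$ is either the root of $q$ at which $q'>0$ or the root of $Q(\cdot,1)$. For a single input, $J=0$ and there are no ties.

On $\{\beta<0\}$, put $r=-\beta$ and $\sigma=\alpha/r$. There $u^a\in U(x)$ exactly when $\max\{\sigma,-1\}\le a\le1$. Close to $z$, the set $U(x)$ is empty if $\sigma>1$. If $-1<\sigma\le1$, then $u^+$ is the only vertex of $P(x)$ with $g_p\le0$, so
\begin{equation}\label{vert}
U(x)=\co\{u^\sigma,\pi_0,\dots,\pi_J\}.
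\end{equation}
The \emph{feedback} of a terminal pair is $\pi^*=u^\sigma$ if the pair is singular. If it is regular, $\pi^*=\pi_{j^*}$, with $j^*$ determined by $\xi(w)$.

\begin{theorem}\label{th:edge}
Assume (A3), and let $z$ be a nondegenerate edge point.
\begin{enumerate}
\item[(i)] For each terminal pair, the equation $\dot x=f(x,\pi^*(x))$ has exactly one germ of solution $x^*$ in $\{\beta<0\}$ with $x^*(t)\to z$ and $\sigma(x^*(t))\to w$ as $t$ increases to a given $\bar t$.
\item[(ii)] Every barrier arc that ends at $z$ coincides near $\bar t$ with $x^*$ for some terminal pair, and $u=\pi^*(x)$ almost everywhere there. Up to a positive factor, the adjoint of Theorem~\ref{th:main}(iii) satisfies
\begin{equation}\label{asym}
\lambda(t)=(\bar t-t)^\rho\big(\xi(w)+O(\bar t-t)\big),\qquad
\rho=\begin{cases}Q_a(w)/Q_\sigma(w)>0&\text{if the pair is singular,}\\0&\text{if it is regular.}\end{cases}
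\end{equation}
\item[(iii)] If $z\in\AAA$ and a terminal pair is blocking, then its curve $x^*$ is a barrier arc near $\bar t$.
\item[(iv)] If a terminal pair is not blocking, there is $\delta>0$ such that $x^*(t)\in\Int\AAA_\delta$ for all $t<\bar t$ close to $\bar t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Complete $(\alpha,\beta)$ to smooth coordinates $(\alpha,\beta,\zeta)$ centred at $z$. Substituting $\alpha=r\sigma$ and $\beta=-r$ makes $x$, and all the feedbacks in \eqref{vert}, smooth functions of $(r,\sigma,\zeta)$, including across $r=0$. For $r>0$, the system reads
\begin{equation}\label{blow}
\dot r=-\nabla\beta^Tf,\qquad \dot\zeta=\zeta_xf,\qquad r\dot\sigma=(\nabla\alpha+\sigma\nabla\beta)^Tf .
\end{equation}
We write $s=\bar t-t$ and, for a terminal pair, $b=Q_\sigma(a^*)>0$.

(i) Multiply the closed-loop vector field in the variables $(r,\sigma,\zeta)$ by $r$. The result is smooth and vanishes at $(0,w,0)$. Its Jacobian there is triangular in the order $(r,\zeta,\sigma)$, with eigenvalues $-b,0,\dots,0,\kappa$. Here $\kappa=b+Q_a(w)$ for a singular pair and $\kappa=b$ for a regular one. In both cases $\kappa>0$, and its eigenspace is the $\sigma$-axis.

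The centre-stable manifold theorem \cite{Ke} provides, at an equilibrium of a smooth field, a locally invariant $C^2$ manifold tangent to the spectral subspace of the eigenvalues with nonpositive real part. Here it is a graph $\sigma=\phi(r,\zeta)$ with $\phi(0,0)=w$.

Put $y=\sigma-\phi(r,\zeta)$. For any control, $r\dot y=\ell^Tf(x,u)$, where $\ell$ is a $C^1$ function of $(r,\sigma,\zeta)$ equal to $\nabla\alpha+\sigma\nabla\beta+O(r)$. Define
\[
\Psi_e=\ell^Tf(x,u^\sigma),\qquad \Psi_j=\ell^Tf(x,\pi_j).
\]
These functions are $C^1$. At $(r,\zeta)=0$ they equal $q(\sigma)$ and $Q(\sigma,1)$ respectively. By invariance, the one corresponding to $\pi^*$ vanishes on $\{y=0\}$.

The closed loop therefore satisfies $r\dot y=(\kappa+o(1))y$ near $(0,w,0)$. Thus $|y|$ is nondecreasing, and a solution converging to this point has $y\equiv0$ near $\bar t$. On the graph, $(r,\zeta)$ obeys a $C^1$ differential equation with $\dot r=-b$ at the origin. Its unique solution through the origin gives $x^*$, along which
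\begin{equation}\label{rate}
r=bs+O(s^2),\qquad \sigma=w+O(s).
\end{equation}

(ii) By \eqref{gen}, $0\notin\Xi(z)$ and $K(z)$ is generated by $\xi(-1)$ and $\xi(1)$. Write the adjoint as
\[
\lambda=\lambda_\alpha\nabla\alpha(x)+\lambda_\beta\nabla\beta(x)+\zeta_x^T\lambda_\zeta .
\]
By \eqref{term}, $\lambda_\alpha>0$ near $\bar t$ and $\lambda/\lambda_\alpha=\xi(\hat w)+o(1)$, where $\hat w=\lambda_\beta/\lambda_\alpha$ is continuous and has all its cluster points in $[-1,1]$. Below, limits involving the control are taken outside a null set of times.

\emph{The terminal pair.} Expand $u(t)$ as a convex combination of the vertices of $P(x(t))$. At vertices other than $u^\pm$, $g_p$ is bounded below by a positive constant. Hence $u(t)=u^{a(t)}+o(1)$, with $u^{a(t)}\in U(x(t))$. By \eqref{ham}, $Q(\hat w,a)\to0$, and so $Q_\sigma(a)Q_a(\hat w)\to\Delta\ne0$. Both factors are bounded, so both stay away from zero. The second is continuous in time, so both eventually have constant sign.

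Since $\dot\beta=Q_\sigma(a)+o(1)$, we can choose the labelling so that $\dot\beta$ is bounded below by a positive constant. Then $r$ is comparable to $s$, $\sigma$ is bounded, and $Q_a(\hat w)$ has the sign of $\Delta$. Define $\hat a(\sigma)=\max\{\sigma,-1\}$ if $\Delta>0$, and $\hat a(\sigma)=1$ if $\Delta<0$. Comparison with the feasible control $u^{\hat a(\sigma)}$ in \eqref{ham} shows that $a-\hat a(\sigma)\to0$. Hence
\[
r\dot\sigma=\psi(\sigma)+o(1),\qquad \psi(\sigma)=Q(\sigma,\hat a(\sigma)).
\]

The function $\psi$ is piecewise polynomial and, by the corner condition, has finitely many zeros. A level at which $\psi\ne0$ can eventually be crossed in only one direction. So $\sigma$ has a limit $w$, and $\psi(w)=0$ because $\int dt/r=\infty$. Thus $a\to a^*:=\hat a(w)$, with $Q(w,a^*)=0<Q_\sigma(a^*)$. From $Q(\hat w,a)\to0$ we get $\hat w\to w$, so $|w|\le1$. The corner condition excludes $|w|=1$. As $Q_a(w)$ has the sign of $\Delta$, the pair $(w,a^*)$ is terminal.

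\emph{The control.} Formula \eqref{vert} now applies near $\bar t$. The values of $\lambda^Tf/\lambda_\alpha$ at $u^\sigma$ and at $\pi_j$ tend to $Q(w,w)$ and $Q(w,1)$ respectively. For a singular pair, $u^\sigma$ is therefore the unique minimiser. For a regular pair, $u^\sigma$ is excluded and \eqref{tie} selects $\pi_{j^*}$. So $u=\pi^*(x)$, and $x=x^*$ by (i).

\emph{The adjoint.} For a regular pair, \eqref{cl} has bounded coefficients up to $\bar t$, and \eqref{asym} follows. For a singular pair, $\nabla\sigma=(\nabla\alpha+\sigma\nabla\beta)/r$, and \eqref{cl} gives
\[
\dot\lambda_\alpha=-\frac{\lambda^Tf_u(u^+-u^-)}{2r}+O(\lambda_\alpha),\qquad \dot\lambda_\zeta=O(\lambda_\alpha).
\]
By \eqref{rate}, $\dot\lambda_\alpha/\lambda_\alpha=-(\rho+o(1))/s$. So $\lambda_\alpha$ decreases to zero, $\lambda\to0$, and integration gives $\lambda_\zeta=O(s\lambda_\alpha)$. Then \eqref{ham} gives $Q(\hat w,w)=O(s)$, that is, $\hat w=w+O(s)$. Substituting back yields $\dot\lambda_\alpha/\lambda_\alpha=-\rho/s+O(1)$, which proves \eqref{asym}.

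(iii) We claim that there are $\ee,c,N>0$ such that, on
\[
\Omega=\{0<r<\ee,\ |\zeta|<\ee,\ \phi(r,\zeta)<\sigma\le1\},
\]
every feasible control satisfies
\begin{equation}\label{trap}
r\dot y\ge cy,\qquad \dot r-Nr\dot y\le-c .
\end{equation}
Both inequalities are affine in $u$, so it suffices to check them at the points listed in \eqref{vert}.

Consider the first inequality. For a singular pair, $Q(\cdot,1)$ is positive at $w$ and at $1$, hence on $[w,1]$. So the $\Psi_j$ have a positive lower bound. The function $\Psi_e$ vanishes at $y=0$ and has $\sigma$-derivative at least $\kappa/2$ near $\sigma=w$. For the remaining $\sigma$ it has a positive lower bound, since the pair is blocking.

For a regular pair, $q>0$ on $[w,1]$, so $\Psi_e$ has a positive lower bound. Also $\partial_\sigma\Psi_j\ge b/2$, and at $y=0$ we have $\Psi_j=\Psi_j-\Psi_{j^*}\ge0$ by \eqref{tie}. Since $y\le2$, the first inequality holds in both cases.

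For the second inequality, set $(r,\zeta)=0$ and let $\sigma\in[w,1]$. The functions $\Psi_e,\Psi_j$ are nonnegative there. They vanish only where the corresponding control is $u^{a^*}$, and then $\dot r=-b$. By compactness, $\dot r-N\Psi$ is uniformly negative for each of these functions $\Psi$ once $N$ is large. This persists for small $\ee$, and the claim follows.

Suppose that a feasible arc on $[0,\infty)$ starts in $\Omega$, with $r_0$ and $|\zeta_0|$ small compared with $\ee$. While it remains in $\Omega$, $y$ increases and
\[
\frac d{dt}\big(re^{-Ny}\big)\le-ce^{-2N}.
\]
So it leaves $\Omega$ at a time $t_1\le e^{2N}r_0/c$. Until then, $r\le e^{2N}r_0$ and $\zeta-\zeta_0=O(r_0)$. It cannot enter $\{\sigma>1\}$, so $r(t_1)=0$. But then $r=O(t_1-t)$, and $\dot y\ge cy(0)/r$ forces $y\to\infty$. This contradicts $y\le2$.

Hence the points of $\Omega$ close to $z$ are inadmissible. The points $x^*(t)$ are limits of such points. They lie in $G_-$ because $\sigma<1$, and in $\AAA$ because $z\in\AAA$.

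(iv) Since $q(1)\ne0$ and $q$ has no double root, there is $a\in(w,1]$ with $q(a)<0$. Under the feedback $u^a$, the function $\alpha+a\beta$ decreases in a fixed neighbourhood of $z$. So, for some $\delta>0$, all points near $z$ with $\alpha+a\beta<0$ belong to $\AAA_\delta$. Along $x^*$, we have $\alpha+a\beta=r(\sigma-a)<0$ near $\bar t$.
\end{proof}

\begin{corollary}\label{co:iff}
Assume (A3), and let $z$ be a nondegenerate edge point and a release point. Suppose either that $q(-1)q(1)<0$, or that for every $\delta>0$ the sets $\AAA$ and $\AAA_\delta$ agree in some neighbourhood of $z$. Then a barrier arc ends at $z$ if and only if there is a blocking terminal pair. The germs of these arcs are exactly the corresponding curves $x^*$, so there are at most two.
\end{corollary}

\begin{proof}
Under the second assumption, this follows from (ii)--(iv). Under the first, $q$ has exactly one root in $[-1,1]$. A singular pair has $q(w)=0<q'(w)$. A regular pair has $q(w)>0$ and $q(1)=b(1-w)>0$. In both cases the pair is blocking, so (ii) and (iii) suffice.
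\end{proof}

For $p=1$, the one-sided gradients of $\tilde g$ at $z$ are $\xi(\pm1)$. Since $|w|<1$, the direction in \eqref{asym} is never the direction of either of them.

\section{The Singular End Point of the Pendulum with a Non-Rigid Cable}\label{sec:pend}

\subsection{The Constrained System}

We take the model of \cite{EL16}, with cart mass $M$, load mass $M_p$, cable length $l$, gravity $\gamma$ and force $|u|\le1$. The cart variables decouple and are omitted. With $D=M+M_p\sin^2\theta$,
\begin{gather*}
\dot\theta=\omega,\qquad lD\dot\omega=-u\cos\theta+(M+M_p)\gamma\sin\theta-M_pl\omega^2\sin\theta\cos\theta,\\
g=u\sin\theta+M\gamma\cos\theta-Ml\omega^2\le0 .
\end{gather*}
Let $z=(0,\omega_0)$, where $\omega_0=\sqrt{\gamma/l}$. This is an edge point, with $u^\pm=\pm1$, $\beta=\sin\theta$ and
\[
\xi(\sigma)=(\sigma,-2Ml\omega_0)^T,\qquad Q(\sigma,a)=\omega_0(\sigma+2a),\qquad q(a)=3\omega_0a .
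\]
It is nondegenerate for all positive values of the parameters.

It is also a release point. Indeed, $E=\frac12lD\omega^2+(M+M_p)\gamma\cos\theta$ satisfies $\dot E=-u\omega\cos\theta$. If $E\ge E(z)$, then
\[
lD\omega^2\ge M\gamma+2(M+M_p)\gamma(1-\cos\theta)\ge\gamma D,
\]
so $u=0$ is feasible forever. From $z$, the control $u=-1$ is feasible for a short time because $q(-1)<0$, and it increases $E$.

\subsection{The Barrier Arc and its Adjoint}

The only terminal pair is $(w,a^*)=(0,0)$, and $q(-1)q(1)<0$. By Corollary~\ref{co:iff}, exactly one germ of barrier arc ends at $z$. It has $\rho=2$, whatever the masses.

To compute it, put $I=l\omega^2\sin^2\theta-2\gamma(1-\cos\theta)$ and $\mu=-\omega\sin\theta\cos\theta/D$. Direct differentiation gives
\begin{equation}\label{id}
-\tfrac12\nabla I^Tf+\mu g=0\qquad\text{for all }(\theta,\omega,u).
\end{equation}
On the arc, $g=0$, so $I=I(z)=0$. For small $\theta<0$, we obtain
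\[
\omega=\frac{\omega_0}{\cos(\theta/2)},\qquad u=\frac{M\gamma(2+\cos\theta)\sin\theta}{(1+\cos\theta)^2},\qquad
\lambda=-\tfrac12\nabla I=\begin{pmatrix}\gamma\sin\theta\tan^2(\theta/2)\\-l\omega\sin^2\theta\end{pmatrix}.
\]
Identity \eqref{id} and its derivatives show that $(\lambda,\mu)$ is an adjoint pair. The adjoint vanishes quadratically, with limit direction $(0,-1)^T$.

This arc lies in the closure of $\Int\AAA$, as \cite[Theorem 1]{EL16} requires. To see this, start above it and apply the same control as a function of $\theta$. The excess of $E$ over its value on the arc remains constant and positive. So the constraint holds, and $\theta=0$ is reached with $E>E(z)$.

The final adjoint prescribed in \cite{EL16} is $D\tilde g(z_-)^T=\xi(1)$. No solution of the conditions of that theorem along this arc has this limit. Since $|u|<1$, minimising $\lambda^Tf+\mu g$ over $U$ forces $\mu=\lambda^Tf_u/|\sin\theta|$. If $\lambda\to\xi(1)$, then $\mu\sim2/(\bar t-t)$. Thus $\dot\lambda_2=2Ml\omega\mu+O(1)$ has infinite integral, a contradiction. The control law of \cite{EL16} depends on the adjoint only through the sign of $\lambda_2$. This sign is the same for the corrected adjoint, so that law is right near $z$.

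\section{Discussion}\label{sec:disc}

\emph{The cone $K(z)$ cannot be replaced by a derivative of $\tilde g$, even when $\tilde g$ is smooth.} Take
\[
\dot x_1=1-3u,\qquad \dot x_2=1,\qquad |u|\le1,\qquad g_{1,2}=x_1\pm ux_2,
\]
so that $\tilde g=x_1$. The set $\{x_2\ge0,\ x_1+x_2\le0\}$ is admissible under $u=1$, and the origin is a release point. For $x_2<0$, put $\sigma=x_1/x_2$. The constraint becomes $|u|\le\sigma$, and $|x_2|\dot\sigma=\sigma-1+3u\le4\sigma-1$. If $\sigma<\frac14$, then $\sigma$ becomes negative before $x_2$ reaches $0$. If $\sigma\ge\frac14$, then $u=\frac14$ is feasible until $x_2=0$.

The ray $x_2=4x_1<0$ is thus a barrier arc, and it ends transversally on $G_0$. Here $\Xi(0)=\{1\}\times[-1,1]$, and \eqref{ham} and \eqref{term} give a limit direction proportional to $(1,-\frac14)^T$. Moreover $\min_{U(0)}D\tilde g\,f=-2$. The example satisfies (A2.1)--(A2.5) of \cite{EL16} and contradicts the smooth boundary condition stated there.

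\emph{The control and the direction of the adjoint need not converge.} For $\alpha\in\RR$ and $\beta,u\in\mathbb C$, take
\[
\dot\alpha=-1,\qquad\dot\beta=(3+i)u,\qquad|u|\le1,\qquad g=\alpha+\operatorname{Re}(\bar\beta u).
\]
For $\alpha\le0$, the control $u=0$ is feasible forever. For $0<\alpha\le|\beta|$, write $\alpha=|\beta|\cos\chi$ with $0\le\chi<\pi/2$. The function $N=|\beta|-\sqrt2\alpha$ satisfies $\dot N\le\sqrt2-3\cos\chi+\sin\chi$, with equality only for $u=-e^{i\chi}\beta/|\beta|$. If $N<0$, then $\chi<\pi/4$ and $N$ decreases, so a feasible arc cannot reach $\alpha=0$. If $N\ge0$, the control $u=-e^{i\pi/4}\beta/|\beta|$ is feasible and keeps $N$ constant.

Hence $\AAA=\{N\ge0\}$. On the barrier this control is forced, and $\frac d{dt}\arg\beta=-2/\alpha$. Each maximal barrier arc turns infinitely often before ending at the origin, and neither $u$ nor $D\tilde g$ has a limit. By \eqref{ham}, a limit of $\lambda/|\lambda|$ would be orthogonal to $f(0,u)$ for every $|u|=1$, which is impossible.

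\emph{Reaching $G_0$ does not imply \eqref{term}.} For $\dot x_1=x_1$, $\dot x_2=u$, $|u|\le1$ and $g=(x_1-1,x_2)$, the admissible set is the closed negative quadrant. The barrier arc $x_1=0$, $u=1$ reaches the origin, where $K(0)=\RR_+(0,1)^T$. Yet \eqref{ham} forces $\lambda_2=0$.

\emph{Condition \eqref{kkt} is not always a global minimum condition.} When $f$ is affine in $u$, it says that $u$ minimises $\lambda^Tf+\mu^Tg$ over $U$, which is the form used in \cite{EL16}. Convexity of $f(x,U)$ is not enough for that form. For $\dot x=x-u^3$, $|u|\le1$ and $g=(u,x-1)$, we have $\AAA=(-\infty,0]$. On the barrier arc $x=u=0$, the odd function $-\lambda v^3+\mu_1v$ would have to be nonnegative on $[-1,1]$, which forces $\lambda=0$.

\section{Concluding Remarks and Future Research}\label{sec:concl}

Under mixed constraints, an end point restricts the limiting direction of the adjoint, while its final value may be zero. At a nondegenerate edge point, the data for backward integration come from an equation of degree at most two. If that point is admissible, a sign test certifies that the resulting curve starts on the barrier.

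The converse is local: it does not locate the point where a backward prolongation leaves the barrier. It also leaves out ties and faces of dimension greater than one. The spiralling example suggests that, when $U(z)$ has higher dimension, terminal pairs will have to be replaced by invariant sets of a rescaled system.

\appendix
\section{A Minimum Principle on Compact Subarcs}

We use the following special case of \cite[Theorem 2.1]{CdP}, with the sign of the adjoint reversed. Let $(y,\mathbf v)$ be a strong local minimiser of $\ell(y(0),y(T))+\int_0^T\Lambda(t,\mathbf v)\,dt$ subject to
\[
\dot y=F(y,\mathbf v),\qquad(y,\mathbf v)\in S,\qquad(y(0),y(T))\in E .
\]
Assume that $F$ is $C^1$, $\ell$ is Lipschitz, $\Lambda$ is integrable in $t$ and uniformly Lipschitz in $\mathbf v$, $E$ is closed and convex, and $S$ is closed with bounded control components. Assume also the \emph{bounded slope condition}: for some $k$, every proximal normal $(n_y,n_{\mathbf v})$ to $S$ at a point whose state is near the trajectory satisfies $|n_y|\le k|n_{\mathbf v}|$.

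Then there are $\lambda_0\in\{0,1\}$ and an absolutely continuous $\lambda$, with $(\lambda_0,\lambda(t))\ne0$ for all $t$, such that
\[
(-\dot\lambda,0)\in\partial(\lambda^TF+\lambda_0\Lambda)+N_S\quad\text{a.e.},\qquad(-\lambda(0),\lambda(T))\in\lambda_0\partial\ell+N_E .
\]
Moreover, for almost every $t$, $\mathbf v(t)$ minimises $\lambda^TF+\lambda_0\Lambda$ over the section of $S$ at $y(t)$. Here $\partial$ and $N$ denote Clarke's generalised gradient and normal cone.

The passage from optimal trajectories to boundary trajectories below follows Clarke's method \cite{Cl}, based on Ekeland's principle \cite{Ek}.

\begin{lemma}\label{le:fin}
Let $(x,u)$ be a feasible arc in $G_-$ on $[0,T]$ with $x(0)\notin\Int\AAA$. Let $C\subset\AAA$ be compact and convex, with $x(T)\in C$. Then there is an adjoint pair with $|\lambda(0)|=1$ and $\lambda(T)^T(c-x(T))\le0$ for all $c\in C$.
\end{lemma}

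\begin{proof}
Fix a compact tube in $G_-$ around $x$. Consider the triples $(c,v,\tau)$, with $c\in C$ and measurable $v:[0,T]\to U$, $\tau:[0,T]\to[\frac12,\frac32]$, for which the solution of
\[
\dot y=\tau f(y,v),\qquad y(T)=c
\]
exists on $[0,T]$, stays in the tube, and satisfies $g(y,v)\preceq0$ almost everywhere. With the distance $|c-c'|+\|v-v'\|_{L^1}+\|\tau-\tau'\|_{L^1}$, they form a complete metric space, on which $y$ depends continuously in the uniform norm. A change of time shows that $y(0)\in\AAA$ for every such triple.

Choose $z_k\notin\AAA$ with $\ee_k^2:=|z_k-x(0)|\to0$. Ekeland's principle gives a triple $(c_k,v_k,\tau_k)$ within $\ee_k$ of $(x(T),u,1)$ that minimises
\[
|y(0)-z_k|+\ee_k\big(|c-c_k|+\|v-v_k\|_{L^1}+\|\tau-\tau_k\|_{L^1}\big).
\]
Its trajectory $y_k$ tends uniformly to $x$, so the tube constraint is inactive for large $k$. We therefore have a strong local minimiser, with $\mathbf v=(v,\tau)$, $E=\RR^n\times C$ and $S=\{(y,v):v\in U(y)\}\times[\frac12,\frac32]$.

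To verify the bounded slope condition, let $y$ lie in the tube and $v\in U(y)$. Take $\mu\succeq0$ with $\mu^Tg(y,v)=0$, and $\nu\in N_U(v)$. If $v^\circ$ minimises $\max_ig_i(y,\cdot)$, convexity gives $(g_u^T\mu+\nu)^T(v^\circ-v)\le|\mu|_1\tilde g(y)$. Hence
\begin{equation}\label{bs}
|\mu|_1\le C_0|g_u^T\mu+\nu|,
\end{equation}
with $C_0$ uniform on the tube. In particular, $g_u^T\mu+\nu=0$ implies $\mu=0$. Under this qualification, \cite[Theorem 6.14]{RW} states that the graph of $U(\cdot)$ is Clarke regular at $(y,v)$ and that its normals are the vectors $(g_x^T\mu,g_u^T\mu+\nu)$. So \eqref{bs} gives the bounded slope condition.

Let $\lambda_k$ be the resulting adjoint. Since $y_k(0)\ne z_k$, transversality gives $|\lambda_k(0)|=\lambda_0$, and hence $\lambda_0=1$. It also gives $\lambda_k(T)^T(c-c_k)\le\ee_k|c-c_k|$ for $c\in C$. By measurable selection, there is $\mu_k\succeq0$ such that, with derivatives evaluated at $(y_k,v_k)$,
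\begin{gather*}
\dot\lambda_k=-\tau_kf_x^T\lambda_k-g_x^T\mu_k,\qquad\mu_k^Tg(y_k,v_k)=0,\\
(\tau_k\lambda_k^Tf_u+\mu_k^Tg_u)(v-v_k)\ge-\ee_kd_U\qquad\text{for }v\in U,\\
\tau\lambda_k^Tf(y_k,v)\ge\tau_k\lambda_k^Tf(y_k,v_k)-\ee_k(d_U+1)\qquad\text{for }v\in U(y_k),\ \tau\in[\tfrac12,\tfrac32].
\end{gather*}
By \eqref{bs}, $|\mu_k|_1\le C_1(|\lambda_k|+\ee_k)$. Gronwall's inequality then bounds $\lambda_k$, $\dot\lambda_k$ and $\mu_k$ uniformly.

Along a subsequence, $\lambda_k\to\lambda$ uniformly, $\mu_k\to\mu$ weakly$^*$ in $L^\infty$, and $(v_k,\tau_k)\to(u,1)$ almost everywhere. The coefficients multiplying $\mu_k$ converge in $L^1$. So the first two lines give \eqref{adj} and \eqref{kkt}, and the conditions at $0$ and $T$ also pass to the limit.

The third line gives $\tau\lambda^Tf(x,v)\ge\lambda^Tf(x,u)$ whenever $g(x,v)\prec0$. By density, this holds for all $v\in U(x)$. Taking $v=u$ with $\tau=\frac12$ and $\tau=\frac32$ shows that $\lambda^Tf(x,u)=0$. Taking $\tau=1$ then gives \eqref{ham}.
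\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AEPS} T. Aschenbruck, W. Esterhuizen, M. Padmanabha and S. Streif. Sustainability analysis of interconnected food production systems via theory of barriers. arXiv:2003.09447, 2020.
\bibitem{BC} J. A. Becerril and K. L. Cortez. Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834, 2026.
\bibitem{Ca} P. Cardaliaguet. On the regularity of semipermeable surfaces in control theory with application to the optimal exit-time problem, Parts I and II. \emph{SIAM J. Control Optim.}, 35, 1997.
\bibitem{Cl} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{CdP} F. Clarke and M. R. de Pinho. Optimal control problems with mixed constraints. \emph{SIAM J. Control Optim.}, 48:4500--4524, 2010.
\bibitem{DL} J. A. De Don\'a and J. L\'evine. On barriers in state and input constrained nonlinear systems. \emph{SIAM J. Control Optim.}, 51:3208--3234, 2013.
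\bibitem{DO} A. V. Dmitruk and N. P. Osmolovskii. Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707, 2022.
\bibitem{Ek} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47:324--353, 1974.
\bibitem{EL15} W. Esterhuizen and J. L\'evine. Barriers in nonlinear control systems with mixed constraints. arXiv:1508.01708, 2015.
\bibitem{EL16} W. Esterhuizen and J. L\'evine. Barriers and potentially safe sets in hybrid systems: pendulum with non-rigid cable. \emph{Automatica}, 73, 2016. arXiv:2109.10976.
\bibitem{Is} R. Isaacs. \emph{Differential Games}. Wiley, 1965.
\bibitem{Ke} A. Kelley. The stable, center-stable, center, center-unstable, unstable manifolds. \emph{J. Differential Equations}, 3:546--570, 1967.
\bibitem{PP} H. Pham and Q.-C. Pham. On the structure of the time-optimal path parameterization problem with third-order constraints. arXiv:1609.05307, 2016.
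\bibitem{Ph} Q.-C. Pham. A general, fast, and robust implementation of the time-optimal path parameterization algorithm. \emph{IEEE Trans. Robotics}, 30, 2014. arXiv:1312.6533.
\bibitem{Qu} M. Quincampoix. Differential inclusions and target problems. \emph{SIAM J. Control Optim.}, 30:324--335, 1992.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\end{thebibliography}

\end{document}
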